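# Limit laws of minimum Wasserstein estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the Wasserstein distance between a parametric model and a sample is the idealized form of many generative learning algorithms. The rate and limit law of this estimator are known on the real line, while the multivariate case has remained open. We settle it for the Wasserstein-2 distance and smooth positive densities on a convex domain, allowing the model to be misspecified. In every dimension $d\ge2$, the estimator has Gaussian fluctuations of order $n^{-1/2}$ around a deterministic center. For $d\ge3$, the center is displaced from the target by $n^{-2/d}(b+o(1))$ with an explicit vector $b$. The limit is therefore a centered Gaussian for $d\le3$, a shifted Gaussian for $d=4$, and a constant at a slower rate for $d\ge5$. In well-specified models, the displacement points towards lower Rényi entropy, and a corrected estimator has a centered Gaussian limit in all dimensions. The proofs rest on a linearization of Brenier potentials with respect to total variation.

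## 1 Introduction

Optimal transport distances are a standard loss for fitting probabilistic models, both in statistics (Bassetti et al., 2006) and in generative modeling (Arjovsky et al., 2017). Given a model $(P_\theta)$ and the empirical measure $Q_n$ of $n$ observations in $\mathbb R^d$, the minimum Wasserstein estimator is the parameter for which $P_\theta$ is closest to $Q_n$. Bernton et al. (2019) proved its consistency in great generality, but obtained a rate and a limit law only for $d=1$. In higher dimensions, the empirical measure lies at distance of order $n^{-1/d}$ or more from the law generating it, so the usual theory of minimum distance estimation does not apply. General limit laws have been obtained after replacing the distance by a sliced or smoothed one (Nadjahi et al., 2019; Goldfeld et al., 2020).

We study the estimator defined by the unmodified Wasserstein-2 distance. Its error splits into a random and a deterministic part. The random part is an average of independent terms of order $n^{-1/2}$, regardless of the dimension. The deterministic part is of order $n^{-2/d}$, the square of the bound given by the triangle inequality. The curse of dimensionality is thus entirely a bias, and it dominates from dimension five.

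To control the random part, we determine how the optimal dual potential reacts when a single observation is replaced. The reaction solves a Poisson equation on the adjacency graph of the transport cells. We show that this graph satisfies a Sobolev inequality with a constant independent of the number and shape of the cells, which leads to pointwise estimates. To identify the deterministic part, we compute the limiting second moment matrix of the optimal displacement.

The paper provides

- a Lipschitz bound and a linearization for Brenier potentials in total variation,
- the limiting second moments of the displacement of the empirical optimal map,
- the rate and limit law of the minimum Wasserstein-2 estimator in every dimension $d\ge2$, and
- a corrected estimator for well-specified models with a centered Gaussian limit at rate $n^{-1/2}$.

## 2 Preliminaries

### 2.1 Notations

Let $d\ge2$ and let $\Omega\subset\mathbb R^d$ be bounded, open and convex, with smooth boundary. Unmarked integrals are Lebesgue integrals over $\Omega$, and $|E|$ is the volume of a set $E$. We write $\mu g=\int g\,d\mu$, $\|\mu\|_{TV}$ for the total mass of $|\mu|$, $B[v]=v^\top Bv$, and $r_n=n^{-2/d}$. A function is smooth on a compact set if it is infinitely differentiable on a neighborhood of it. Operations on $\mathbb R^k$-valued functions act coordinatewise. Constants $c,C>0$ never depend on $n$ or on the atoms of a discrete measure.

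### 2.2 Wasserstein-2 distance (Santambrogio, 2015)

For nonnegative measures of equal mass, $W_2^2(\mu,\nu)$ is the minimum of $\int|x-y|^2d\pi$ over their couplings $\pi$.

Let $\Theta\subset\mathbb R^k$ be compact, and let $P_\theta$ have a density $p_\theta$ on $\Omega$ that is positive and jointly smooth on $\Theta\times\overline\Omega$. Dots denote derivatives in $\theta$. Fix a closed ball $K\supset\Omega$. For every probability measure $\mu$ on $K$, there is a unique continuous convex function $\psi_{\theta,\mu}$ on $\overline\Omega$ with $\int\psi_{\theta,\mu}=0$ whose gradient pushes $P_\theta$ to $\mu$. It is called the Brenier potential, and its gradient is the optimal map. In the interior of $\Theta$, the gradient of $\theta\mapsto\frac12W_2^2(P_\theta,\mu)$ is
$$
\Gamma(\theta,\mu)=\int\left(\tfrac12|x|^2-\psi_{\theta,\mu}\right)\dot p_\theta. \tag{1}
$$

### 2.3 Minimum Wasserstein estimator

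Let $X_1,\dots,X_n$ be independent with law $Q$ on $K$, and let $Q_n$ be their empirical measure. The estimator $\hat\theta_n$ is any measurable minimizer of $W_2(P_\theta,Q_n)$ over $\Theta$. We make three assumptions.

**(A1)** The function $\theta\mapsto W_2(P_\theta,Q)$ has a unique minimizer $\theta_*$, which is interior to $\Theta$.

We write $P,p,\dot p,\ddot p$ for the values at $\theta_*$, and set $\psi=\psi_{\theta_*,Q}$, $T=\nabla\psi$ and $A=\nabla^2\psi$.

**(A2)** The potential $\psi$ is smooth and $A$ is positive definite on $\overline\Omega$.

This holds if $Q=P$. It also holds if $\Omega$ is uniformly convex and $Q$ has a smooth positive density on a uniformly convex body with smooth boundary (Caffarelli, 1996; Urbas, 1997).

Let $u:\overline\Omega\to\mathbb R^k$ be the solution with $\int u=0$ of
$$
\int(A^{-1}\nabla u\cdot\nabla\varphi)\,p=\int\varphi\,\dot p\qquad\text{for all Lipschitz }\varphi. \tag{2}
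$$
By elliptic regularity $u$ is smooth. We extend $w=u\circ T^{-1}$ to a smooth, compactly supported function on $\mathbb R^d$, so that $\nabla w\circ T=A^{-1}\nabla u$. Define
$$
H=\int\left(\tfrac12|x|^2-\psi\right)\ddot p+\int u\,\dot p^\top. \tag{3}
$$

**(A3)** The matrix $H$ is invertible.

We will see that $H$ is the Hessian of the population objective. The model is *well specified* if $Q=P$. In that case $T$ is the identity, $w=u$ is the Wasserstein score, and $H_{ab}=\int(\nabla u_a\cdot\nabla u_b)p$ is the Wasserstein information matrix (Li and Zhao, 2023). Then (A3) says that the coordinates of $\dot p$ are linearly independent.

### 2.4 Matching constant (Goldman and Trevisan, 2021)

Let $d\ge3$, let $U$ be the uniform law on $[0,1]^d$, and let $U_n$ be the empirical measure of $n$ independent samples from $U$. Then the limit
$$
\gamma_d=\lim_{n\to\infty}n^{2/d}\,\mathbb EW_2^2(U_n,U)
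$$
exists and is positive and finite.

## 3 Linearization of Brenier potentials

Replacing one observation changes $Q_n$ by at most $2/n$ in total variation, which makes this the natural norm for studying fluctuations. The first result requires no regularity of the target measures. All proofs are collected in Appendix 8.2.

**Proposition 1.** *There is a constant $C$ such that, for all $\theta\in\Theta$ and all probability measures $\mu,\nu$ on $K$,*
$$
\|\psi_{\theta,\mu}-\psi_{\theta,\nu}\|_{L^1(\Omega)}\le C\|\mu-\nu\|_{TV}.
$$

In particular, $\Gamma(\theta,Q_n)$ has bounded differences of order $1/n$. For every data distribution on $K$, it concentrates around its mean at rate $n^{-1/2}$.

Near $Q$, the bound can be refined to a linearization. Let $\Theta_0$ be a closed ball centered at $\theta_*$ in the interior of $\Theta$.

**Proposition 2.** *There is a bounded nondecreasing function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$ and the following property. Let $\theta,\theta'\in\Theta_0$ be within $\delta$ of $\theta_*$. Let $\mu,\nu$ be finitely supported probability measures on $T(\overline\Omega)$ within $W_2$-distance $\delta$ of $Q$. Then*
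$$
\big|\Gamma(\theta',\nu)-\Gamma(\theta,\mu)-H(\theta'-\theta)+(\nu-\mu)w\big|\le\omega(\delta)\big(|\theta'-\theta|+\|\nu-\mu\|_{TV}\big). \tag{4}
$$

The measures only need to be weakly close to $Q$, so (4) applies to empirical measures however slowly they converge. Letting $\mu=\nu$ tend to $Q$ shows that $H$ is the Hessian of $\frac12W_2^2(P_\theta,Q)$ at $\theta_*$.

## 4 Second moments of the optimal displacement

Proposition 2 does not determine the mean of $\Gamma(\theta_*,Q_n)$, which is a second order effect of moving mass onto the individual observations. Set $\psi_n=\psi_{\theta_*,Q_n}$ and
$$
T_n=\nabla\psi_n,\qquad S_n=T^{-1}\circ T_n,\qquad V_n(x)=S_n(x)-x.
$$
In a well-specified model, $V_n$ is the displacement of the optimal map from $P$ to the sample.

**Proposition 3.** *Let $d\ge3$. For every smooth field $B$ of symmetric matrices on $\overline\Omega$,*
$$
\lim_{n\to\infty}n^{2/d}\,\mathbb E\int B[V_n]\,p=\frac{\gamma_d}{d}\int(\det A)^{1/d}\operatorname{tr}(A^{-1}B)\,p^{1-2/d}. \tag{5}
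$$

If $A=I$, the limiting second moment matrix is isotropic, and its size is determined by the local density.

## 5 Limit laws of the estimator

Let $\theta_n$ be a minimizer of the deterministic function $\theta\mapsto\mathbb EW_2^2(P_\theta,Q_n)$. The following is our main result.

**Proposition 4.** *Under (A1)–(A3), in every dimension $d\ge2$,*
$$
\hat\theta_n=\theta_n+H^{-1}(Q_n-Q)w+o_{\mathbb P}(n^{-1/2}). \tag{6}
$$
*If $d=2$, then $\theta_n-\theta_*=O(\log n/n)$. If $d\ge3$, then $n^{2/d}(\theta_n-\theta_*)$ converges to*
$$
b=-\frac{\gamma_d}{2d}\,H^{-1}\int(\det A)^{1/d}\operatorname{tr}\big(A\,(\nabla^2w\circ T)\big)\,p^{1-2/d}. \tag{7}
$$
*In a well-specified model, this is*
$$
b=-\frac{\gamma_d}{4}\,H^{-1}\,\nabla_\theta\!\int p_\theta^{1-2/d}\,\Big|_{\theta=\theta_*}. \tag{8}
$$

Comparing $n^{-2/d}$ with $n^{-1/2}$ and applying the central limit theorem gives the limit laws.

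**Corollary 1.** *With $\Sigma=H^{-1}\operatorname{Cov}_Q(w)H^{-1}$,*
$$
\begin{aligned}
\sqrt n\,(\hat\theta_n-\theta_*)&\Rightarrow\mathcal N(0,\Sigma)&&\text{if }d=2,3,\\
\sqrt n\,(\hat\theta_n-\theta_*)&\Rightarrow\mathcal N(b,\Sigma)&&\text{if }d=4,\\
n^{2/d}(\hat\theta_n-\theta_*)&\to b\ \text{ in probability}&&\text{if }d\ge5.
\end{aligned}
$$

*Direction of the bias.* The integral in (8) is an increasing function of the Rényi entropy of order $1-2/d$. The bias is a step down this entropy in the geometry of the Wasserstein information matrix, so the estimator prefers concentrated distributions.

*Sharpness.* In a well-specified model, $b=0$ only if $\theta_*$ is a critical point of this entropy. Consider $p_\theta=(1+\theta g)/|\Omega|$ for a smooth $g\ne0$ with $\int g=0$, on a small interval around zero. The integral in (8) is strictly concave in $\theta$ and maximal at zero, so $b\ne0$ whenever $\theta_*\ne0$. Hence the estimator fails to be $\sqrt n$-consistent for $d\ge5$ even in a one-parameter linear family.

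*Removing the bias.* Let $\Gamma_n^\circ(\theta)$ be the expectation of $\Gamma(\theta,\mu)$ when $\mu$ is the empirical measure of $n$ independent samples from $P_\theta$. This function depends only on the model and on $n$. Let $\tilde\theta_n$ be a measurable minimizer of $|\Gamma(\theta,Q_n)-\Gamma_n^\circ(\theta)|$ over those $\theta\in\Theta$ with $|\theta-\hat\theta_n|\le1/\log n$.

**Proposition 5.** *If (A1)–(A3) hold and the model is well specified, then $\sqrt n(\tilde\theta_n-\theta_*)\Rightarrow\mathcal N(0,\Sigma)$ in every dimension $d\ge2$.*

## 6 Related work

In Bassetti et al. (2006), existence and consistency of the estimator are established. In Bernton et al. (2019), these are extended to misspecified models, and a limit law is derived for $W_1$ on the line. In Amari and Matsuda (2022), one-dimensional location-scale models are treated for $W_2$. In García Trillos et al. (2025), the estimator is studied through its sensitivity to perturbations of the data. That sample gradients of Wasserstein losses are biased was observed in Bellemare et al. (2017).

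In del Barrio and Loubes (2019), the Efron–Stein inequality gives a central limit theorem for the transport cost, centered at its mean, in any dimension. We follow this strategy for the gradient of the cost, which requires the second order information in Proposition 2. In Goldman and Huesmann (2022), Gaussian fluctuations of the averaged displacement are proved for uniform samples in dimensions two and three. In Manole et al. (2023), the Monge–Ampère equation is linearized to obtain limit laws for smoothed estimators of optimal maps. Fluctuations of the cost for uniform samples on the torus are studied in Feng and Mordant (2026) and Feng (2026).

The line-crossing argument in Lemma 1 comes from finite volume methods (Eymard et al., 2000). Poincaré inequalities for transport cells are used to prove Hölder stability of optimal maps in Mérigot et al. (2020) and Delalande and Mérigot (2023). We need an integrability exponent above two, which allows the truncation method of Stampacchia (1965). A Sobolev inequality for the continuous linearized Monge–Ampère operator appears in Tian and Wang (2008), and using the potential as a barrier is classical for that operator (Caffarelli and Gutiérrez, 1997).

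The limit of the total matching cost for nonuniform densities depends on an equality of constants conjectured in Barthe and Bordenave (2013), which is established in Xu (2026) and Huesmann and Wachtel (2026). We do not claim the case $A=B=I$ of Proposition 3 as new. We prove the matrix version directly, using the heat smoothing of Ambrosio et al. (2019).

To our knowledge, the expansion (6), the bias (7) and the resulting limit laws for general multivariate models are new.

## 7 Conclusions

We determined the asymptotic behavior of the minimum Wasserstein-2 estimator for smooth models on convex domains. Its fluctuations are parametric in every dimension, while a bias of order $n^{-2/d}$ becomes visible in dimension four and dominant above it. Our proofs use the quadratic cost and a common support on which the densities are bounded below. Other costs, including $W_1$, remain open, as do general models with moving or lower-dimensional supports.

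## 8 Appendix

### 8.1 Background

#### 8.1.1 Stability and duality

The map $(\theta,\mu)\mapsto\psi_{\theta,\mu}\in C(\overline\Omega)$ is continuous when measures carry the weak topology (Santambrogio, 2015, Theorem 1.52). With $f_\theta=\frac12|x|^2-\psi_{\theta,\mu}$, Kantorovich duality gives
$$
\int f_\theta(p_{\theta'}-p_\theta)\le\tfrac12W_2^2(P_{\theta'},\mu)-\tfrac12W_2^2(P_\theta,\mu)\le\int f_{\theta'}(p_{\theta'}-p_\theta).
$$
These two facts imply (1), and show that $\Gamma$ is continuous and bounded.

#### 8.1.2 Semi-discrete transport

Let $\mu=\sum_{i=1}^Nm_i\delta_{y_i}$, with distinct $y_i\in K$ and all $m_i>0$. Then $\psi_{\theta,\mu}(x)=\max_i(x\cdot y_i-a_i)$ for some $a\in\mathbb R^N$. The cell $C_i\subset\Omega$ on which the $i$th term is maximal is convex, and $P_\theta(C_i)=m_i$. Let $\sigma$ be surface measure, and put
$$
F_{ij}=C_i\cap C_j,\qquad n_{ij}=\frac{y_j-y_i}{|y_j-y_i|},\qquad\kappa_{ij}=\frac{1}{|y_j-y_i|}\int_{F_{ij}}p_\theta\,d\sigma.
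$$

**Theorem** (Gu et al., 2016; Kitagawa et al., 2019). *On the set of $a$ for which all cells have positive volume, $P_\theta(C_i)$ is continuously differentiable in $a$. Its derivative in $a_j$ is $\kappa_{ij}$ for $j\ne i$, and its derivative in $a_i$ is $-\sum_{j\ne i}\kappa_{ij}$.*

We identify $g\in\mathbb R^N$ with the function equal to $g_i$ on $C_i$, and define
$$
\mathcal E(g,\varphi)=\sum_{i<j}\kappa_{ij}(g_j-g_i)(\varphi_j-\varphi_i).
$$
The outer normal of $C_i$ on $F_{ij}$ is $n_{ij}$. For a smooth vector field $Y$, the divergence theorem on each cell gives
$$
\sum_{i<j}(g_j-g_i)\int_{F_{ij}}Y\cdot n_{ij}\,d\sigma=-\int g\operatorname{div}Y+\int_{\partial\Omega}g\,Y\cdot n_\Omega\,d\sigma, \tag{9}
$$
where $n_\Omega$ is the outer normal of $\Omega$.

#### 8.1.3 Functional analysis

Let $e_1,\dots,e_d$ be a basis, and let $\pi_l$ be the orthogonal projection onto $e_l^\perp$. The Loomis–Whitney inequality states that, for $G_l\ge0$ and a constant depending on the basis,
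$$
\int_{\mathbb R^d}\prod_l(G_l\circ\pi_l)^{1/(d-1)}\le C\prod_l\|G_l\|_1^{1/(d-1)}.
$$

Let $R\subset\mathbb R^d$ be bounded, open and convex. Denote its Neumann eigenvalues by $0=\lambda_0<\lambda_1\le\dots$, and the coefficients of $g$ in an orthonormal eigenbasis by $\hat g_j$. Set
$$
\|g\|_*^2=\Big(\int_Rg\Big)^2+\sum_{j\ge1}\hat g_j^2/\lambda_j.
$$
If $\rho,\rho'$ are densities on $R$ of equal mass and $\rho\ge s>0$, then (Peyre, 2018)
$$
W_2^2(\rho',\rho)\le(4/s)\|\rho'-\rho\|_*^2. \tag{10}
$$
The kernel $k_t$ of the Neumann heat semigroup $e^{t\Delta}$ satisfies $k_t(x,x)\le C_Rt^{-d/2}$ for $t\le1$ (Davies, 1989). At each interior point, $(4\pi t)^{d/2}k_t(x,x)\to1$ as $t\to0$. Integration by parts and convexity of $R$ give $\int_R|x-y|^2k_t(x,y)\,dy\le2dt$.

### 8.2 Proofs

We start with two estimates that hold uniformly over $\theta$ and all finitely supported $\mu$ on $K$.

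**Lemma 1.** *For every $g\in\mathbb R^N$, with $\bar g$ its average over $\Omega$,*
$$
\|g-\bar g\|_{2d/(d-1)}^2\le C\,\mathcal E(g,g).
$$
*Moreover, $\sum_{i<j}\sigma(F_{ij})|y_j-y_i|\le C$.*

*Proof.* Fix a unit vector $e$. Inside $\Omega$, almost every line $\ell$ with direction $e$ passes from cell to cell transversally through faces. If it passes from $C_i$ to $C_j$, then $e\cdot(y_j-y_i)>0$. These increments telescope, so their sum is at most $\operatorname{diam}K$. By Cauchy–Schwarz, the oscillation of $g$ on $\ell\cap\Omega$ satisfies
$$
(\operatorname{osc}_\ell g)^2\le\operatorname{diam}K\sum_{\text{crossings}}\frac{(g_j-g_i)^2}{e\cdot(y_j-y_i)}.
$$
The lines crossing $F_{ij}$ form a subset of $e^\perp$ of measure $\sigma(F_{ij})|e\cdot n_{ij}|$. Integrating over the lines and using the lower bound on $p_\theta$, we obtain
$$
\int_{e^\perp}(\operatorname{osc}_\ell g)^2\le C\,\mathcal E(g,g). \tag{11}
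$$
Integrating the bound on the sum of the increments gives $\sum_{i<j}\sigma(F_{ij})|y_j-y_i|(e\cdot n_{ij})^2\le C$. Summing over an orthonormal basis proves the second claim.

Assume $\bar g=0$. Write $x'-x$ in polar coordinates in $\iint(g(x)-g(x'))^2$ and apply (11) in each direction. This gives $\|g\|_2^2\le C\mathcal E(g,g)$.

Let $\Omega$ contain a ball of radius $3s$. For $x\in\overline\Omega$, choose a basis of unit vectors $e_l$ such that the lines through $x$ in these directions meet the concentric ball of radius $s$. Let $O$ be the open ball of radius $s$ around $x$. Every line with direction $e_l$ that meets $O$ intersects $\Omega$ in a segment of length at least $s$. On such a line,
$$
G_l:=\sup_{\ell\cap\Omega}g^2\le2(\operatorname{osc}_\ell g)^2+\frac2s\int_{\ell\cap\Omega}g^2.
$$
Set $G_l=0$ on the other lines. Then $\|G_l\|_1\le C\mathcal E(g,g)$. Almost everywhere on $O\cap\Omega$ we have $|g|^{2d/(d-1)}\le\prod_l(G_l\circ\pi_l)^{1/(d-1)}$, so the Loomis–Whitney inequality gives the first claim on $O\cap\Omega$. Finitely many such balls cover $\overline\Omega$. ∎

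**Lemma 2.** *Let $\Lambda>0$, and let $g\in\mathbb R^N$ satisfy $\mathcal E(g,\varphi)\le\Lambda\int\varphi$ for all nonnegative $\varphi\in\mathbb R^N$. If $|\{g>0\}|\le|\Omega|/2$, then*
$$
\max g\le C\Lambda\,|\{g>0\}|^{1/d}.
$$

*Proof.* For $t\ge0$, put $\varphi=(g-t)_+$, $I(t)=\int\varphi$ and $v(t)=|\{g>t\}|$. Since $\varphi$ vanishes on half of $\Omega$, we have $|\bar\varphi|\le C\|\varphi-\bar\varphi\|_{2d/(d-1)}$. Lemma 1 therefore gives
$$
\|\varphi\|_{2d/(d-1)}^2\le C\mathcal E(\varphi,\varphi)\le C\mathcal E(g,\varphi)\le C\Lambda I(t).
$$
By Hölder's inequality, $I(t)^2\le\|\varphi\|_{2d/(d-1)}^2v(t)^{1+1/d}$. Hence $I\le C\Lambda v^{1+1/d}$.

As $I'=-v$ almost everywhere, $I^{1/(d+1)}$ decreases at rate at least $c\Lambda^{-d/(d+1)}$ while it is positive. Consequently
$$
\max g\le C\Lambda^{d/(d+1)}I(0)^{1/(d+1)}\le C\Lambda v(0)^{1/d}.\qquad∎
$$

For bounded $q$ with $\int q=0$, let $h^q\in\mathbb R^N$ be the solution of
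$$
\mathcal E(h^q,g)=\int qg\quad\text{for all }g\in\mathbb R^N,\qquad\int h^q=0.
$$
It exists and is unique because the kernel of $\mathcal E$ consists of the constants, by Lemma 1. Subtracting a median and applying Lemma 2 with both signs gives
$$
\|h^q\|_\infty\le C\|q\|_\infty. \tag{12}
$$

For fixed atoms, the theorem in Section 8.1.2 and the implicit function theorem show that $a$, modulo constants, is a $C^1$ function of $\theta$ and of the positive masses $m_i$. Consider a $C^1$ path $(\theta_t,\mu_t)$, and denote derivatives in $t$ by primes. Differentiating $P_\theta(C_i)=m_i$ and summing against $g_i$ gives
$$
\mathcal E(a',g)=\int g\,\dot p_{\theta_t}\cdot\theta_t'-\sum_ig_im_i'.
$$
The derivative of the potential in the interior of $C_i$ is $-a_i'$. Taking $g=h^q$, we conclude that
$$
\frac d{dt}\int q\,\psi_{\theta_t,\mu_t}=-\mathcal E(h^q,a')=\sum_ih_i^qm_i'-\int h^q\,\dot p_{\theta_t}\cdot\theta_t'. \tag{13}
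$$

**Proof of Proposition 1.** Suppose first that $\mu,\nu$ are finitely supported. For $0<t<1$, the measure $\mu_t=(1-t)\mu+t\nu$ gives positive mass to each point in the union of their supports. Integrate (13) with $\theta$ fixed, using (12) and continuity at the endpoints. This gives
$$
\Big|\int q(\psi_{\theta,\nu}-\psi_{\theta,\mu})\Big|\le C\|q\|_\infty\|\nu-\mu\|_{TV}.
$$
Take $q$ to be the sign of $\psi_{\theta,\nu}-\psi_{\theta,\mu}$ minus the average of that sign.

In general, push $\mu$ and $\nu$ to a finite net of $K$ by the same nearest point map. This does not increase total variation, and the claim follows by continuity as the net is refined. ∎

From now on, $h$ denotes $h^q$ for $q=\dot p_\theta$. We also use the Bregman divergence
$$
D(x,z)=\psi(x)-\psi(z)-T(z)\cdot(x-z),
$$
which satisfies $c|x-z|^2\le D(x,z)\le C|x-z|^2$ by (A2). If $y_i=T(z_i)$ with $z_i\in\overline\Omega$ and $x\in C_i$, then $\psi_{\theta,\mu}(x)-\psi_{\theta,\mu}(z_i)-y_i\cdot(x-z_i)\le0$. It follows that
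$$
c|x-z_i|^2\le D(x,z_i)\le2\|\psi_{\theta,\mu}-\psi\|_\infty. \tag{14}
$$

**Lemma 3.** *Let $\theta\to\theta_*$, and let $\mu\to Q$ weakly through finitely supported measures on $T(\overline\Omega)$. Then $\|h-u\|_\infty\to0$ and $\max_i|h_i-w(y_i)|\to0$.*

*Proof.* We treat one coordinate. By (14) and continuity of the potentials,
$$
\max_i\sup_{x\in C_i}|y_i-T(x)|\to0. \tag{15}
$$
Thus $\tilde u_i=w(y_i)$ satisfies $\|\tilde u-u\|_\infty\to0$, and it suffices to prove the first claim.

*Convergence in $L^2$.* By (2), the field $Y=p\,(\nabla w\circ T)$ has divergence $-\dot p$ and is tangent to $\partial\Omega$. Hence (9) gives
$$
\mathcal E(h-\tilde u,g)=\int g(\dot p_\theta-\dot p)+\sum_{i<j}(g_j-g_i)\int_{F_{ij}}\left(Y\cdot n_{ij}-p_\theta\frac{w(y_j)-w(y_i)}{|y_j-y_i|}\right)d\sigma.
$$
The last integrand tends to zero uniformly, by (15) and the mean value theorem. By Cauchy–Schwarz and the second claim of Lemma 1,
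$$
\sum_{i<j}|g_j-g_i|\,\sigma(F_{ij})\le C\mathcal E(g,g)^{1/2}.
$$
The function $\dot p_\theta-\dot p$ has integral zero and tends to zero uniformly, so the first term is $o(1)\mathcal E(g,g)^{1/2}$ by Lemma 1. Choosing $g=h-\tilde u$ shows that $\mathcal E(g,g)\to0$. Since $\int h=\int u=0$, Lemma 1 gives $\|h-u\|_2\to0$.

*A barrier.* For $x_0\in\Omega$, define $\beta_i=\psi_{\theta,\mu}(x_0)+a_i-x_0\cdot y_i$. For $x\in C_i$,
$$
\beta_i=\psi_{\theta,\mu}(x_0)-\psi_{\theta,\mu}(x)-y_i\cdot(x_0-x).
$$
Thus $\beta$ vanishes on any cell containing $x_0$. By (15), $\beta(x)\to D(x_0,x)$ uniformly in $x$ and $x_0$.

For $x\in F_{ij}$, we have $\beta_j-\beta_i=(x-x_0)\cdot(y_j-y_i)$. Applying (9) to the field $p_\theta(x)(x-x_0)$ gives, for $\varphi\ge0$,
$$
\mathcal E(\beta,\varphi)=-\int\varphi\operatorname{div}\big(p_\theta\,(x-x_0)\big)+\int_{\partial\Omega}\varphi\,p_\theta\,(x-x_0)\cdot n_\Omega\,d\sigma\ge-C\int\varphi.
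$$
The boundary term is nonnegative because $\Omega$ is convex.

*Uniform convergence.* Fix $\varepsilon>0$. Choose $L>0$ such that $u(x)\le u(x_0)+\varepsilon/2+LD(x_0,x)$ for all $x,x_0$, and put
$$
g=h-u(x_0)-2\varepsilon-L\beta.
$$
Then $\mathcal E(g,\varphi)\le C(1+L)\int\varphi$ for $\varphi\ge0$. Eventually $g\le h-u-\varepsilon$ for every $x_0$, so $|\{g>0\}|\to0$ uniformly in $x_0$. By Lemma 2, eventually $\max g\le\varepsilon$ for every $x_0$.

Evaluating on a cell containing $x_0$ gives $h(x_0)\le u(x_0)+3\varepsilon$. The same argument applies to $-h$ and $-u$. ∎

**Proof of Proposition 2.** Interpolate linearly between $(\theta,\mu)$ and $(\theta',\nu)$. The path stays within $\delta$ of $(\theta_*,Q)$, because $W_2^2(\cdot,Q)$ is convex. By (1) and (13), for $0<t<1$,
$$
\frac d{dt}\Gamma(\theta_t,\mu_t)=\left(\int\left(\tfrac12|x|^2-\psi_{\theta_t,\mu_t}\right)\ddot p_{\theta_t}+\int h\,\dot p_{\theta_t}^\top\right)(\theta'-\theta)-\sum_ih_i\,(\nu-\mu)(\{y_i\}).
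$$
The matrix in parentheses and the values $h_i$ are uniformly bounded, by (12). By Lemma 3 and continuity of the potentials, their differences from $H$ and $w(y_i)$ tend to zero uniformly as $\delta\to0$. Integrating over $t$ proves (4). ∎

We turn to Proposition 3. The next lemma shows that a small fraction of leftover sample mass can be transported at a small cost.

**Lemma 4.** *Let $d\ge3$ and let $R$ be bounded, open and convex. Let $\rho_1,\rho_2$ be bounded nonnegative densities on $R$, with $\rho=\rho_1+\rho_2\ge s>0$. Suppose that*

- *$\xi_n$ are random nonnegative densities on $R$ of mass at most one, with $\mathbb E\|\xi_n-\rho_1\|_*^2=o(r_n)$, and*
- *$\nu_n=\frac1n\sum_{i=1}^n\alpha_i\delta_{\zeta_i}$ has mean $\rho_2$, where the pairs $(\zeta_i,\alpha_i)\in R\times[0,1]$ are independent and identically distributed.*

*Let $t_n$ be such that $t_n\rho$ has the mass of $\xi_n+\nu_n$. Then, with $C_d$ depending only on $d$,*
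$$
\limsup_nr_n^{-1}\,\mathbb EW_2^2(\xi_n+\nu_n,t_n\rho)\le C_d(1+1/s)\int_R\rho_2.
$$

*Proof.* Put $\tau=r_n$. Replacing $\nu_n$ by $e^{\tau\Delta}\nu_n$ has expected quadratic cost at most $2d\tau\int_R\rho_2$. Since $1/n=o(r_n)$, we have $\mathbb E(t_n-1)^2=o(r_n)$, so the event $t_n<1/2$ contributes $o(r_n)$. On its complement, we apply (10) to the difference
$$
(\xi_n-\rho_1)+(1-t_n)\rho+(e^{\tau\Delta}\rho_2-\rho_2)+e^{\tau\Delta}(\nu_n-\rho_2).
$$
The first two terms have expected squared norm $o(r_n)$. The squared norm of the third is
$$
\tau\sum_{j\ge1}\frac{(1-e^{-\tau\lambda_j})^2}{\tau\lambda_j}\,\hat\rho_{2,j}^2=o(\tau),
$$
by dominated convergence. By independence and $\alpha_i^2\le\alpha_i$, the expected squared norm of the fourth is at most
$$
\frac1n+\frac1n\int_R\rho_2(x)\int_{2\tau}^\infty\big(k_t(x,x)-|R|^{-1}\big)\,dt\,dx.
$$
Times $t\ge1$ contribute $O(1/n)$, and $\tau^{1-d/2}/n=r_n$. The heat kernel estimates and dominated convergence bound this expression by $C_dr_n\int_R\rho_2+o(r_n)$. ∎

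The points $Z_i=T^{-1}(X_i)$ are independent with law $P$. Let $P_n$ be their empirical measure. The costs $\frac12|x-T(z)|^2$ and $D(x,z)$ differ by a function of $x$ plus a function of $z$. Hence $S_n$ is an optimal map from $P$ to $P_n$ for the cost $D$.

**Lemma 5.** *The following hold.*

1. *$\mathbb E\|V_n\|_2^2$ is $O(r_n)$ if $d\ge3$, and $O(\log n/n)$ if $d=2$.*
2. *For each $\delta>0$, $\mathbb P(\|V_n\|_\infty>\delta)$ decays exponentially in $n$. If $d\ge3$, then $\mathbb E\|V_n\|_3^3$ and $\mathbb E\|V_n\|_2^4$ are $o(r_n)$.*
3. *If $d\ge3$, then $\mathbb E(\int Y\cdot V_n)^2=o(r_n)$ for every bounded measurable vector field $Y$.*

*Proof.* Optimality gives $\|V_n\|_2^2\le CW_2^2(P_n,P)$. For $d\ge3$, apply Lemma 4 with $\xi_n=0$ and $\nu_n=P_n$. For $d=2$, the same computation with $\tau=1/n$ gives $O(\log n/n)$. This proves the first claim.

Hoeffding's inequality on a fine finite partition shows that $\mathbb P(W_2(Q_n,Q)>\delta)$ decays exponentially for each $\delta>0$. By continuity of the potentials and (14), so does $\mathbb P(\|V_n\|_\infty>\delta)$. Since $V_n$ is bounded, both moments in the second claim are at most $C\delta\,\mathbb E\|V_n\|_2^2$ plus an exponentially small term. As $\delta$ is arbitrary, they are $o(r_n)$.

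For the third claim, equip square integrable vector fields with the inner product $\langle Y,Y'\rangle=\int(A^{-1}Y\cdot Y')p$. Since $V_n=A^{-1}(T_n-T)+O(|V_n|^2)$, it suffices to show that $\mathbb E\langle Y,T_n-T\rangle^2=o(r_n)$ for each $Y\in L^2$. For smooth $\varphi$, Taylor expansion gives
$$
(P_n-P)\varphi=\int(\varphi\circ S_n-\varphi)p=\langle\nabla\varphi,T_n-T\rangle+O(\|V_n\|_2^2).
$$
The left side has second moment $O(1/n)$, so the assertion holds for $Y=\nabla\varphi$. By the first claim, it extends to the closure of the smooth gradients. The field $T_n-T=\nabla(\psi_n-\psi)$ lies in this closure, so a general $Y$ can be replaced by its orthogonal projection onto it. ∎

**Proof of Proposition 3.** For a smooth positive definite field $B$, put $J(B)=\gamma_d\int(\det B)^{1/d}p^{1-2/d}$. We prove that
$$
\limsup_nr_n^{-1}\mathbb E\int A[V_n]p\le J(A),\qquad\liminf_nr_n^{-1}\mathbb E\int B[V_n]p\ge J(B). \tag{16}
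$$
These imply the proposition. For symmetric $B$, apply the second bound to $A\pm\eta B$, subtract the first, divide by $\eta$ and let $\eta\downarrow0$. The right side of (5) is the derivative of $J$ at $A$ in the direction $B$.

*Tiles.* Fix a positive definite field $B$ and a small $\varepsilon>0$. Choose finitely many disjoint open sets $R_l\subset\Omega$ of diameter at most $\varepsilon$, covering all but volume $\varepsilon$ of $\Omega$. Choose them together with constant matrices $B_l$ such that $|B-B_l|\le C\varepsilon$ on $R_l$ and $B_l^{1/2}R_l$ is a cube. This is done by freezing $B$ on a fine grid and packing each grid cell with smaller parallelepipeds. The constants $C$ below do not depend on $\varepsilon$ or $l$.

Place a $\operatorname{Binomial}(n,s|R_l|)$ number of independent uniform points in $R_l$, each of mass $1/n$. Transport the uniform measure of the same mass to them optimally for the cost $B_l[x-z]$. By Section 2.4, scaling and bounded convergence, the expected cost is
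$$
(1+o(1))\,r_n\gamma_d(\det B_l)^{1/d}s^{1-2/d}|R_l|. \tag{17}
$$

*Upper bound.* Take tiles for $B=A$, and let $s_l=\inf_{R_l}p$. Retain each $Z_i\in R_l$ independently with probability $s_l/p(Z_i)$. The $N_l$ retained points of $R_l$ are distributed as in (17). Let $\nu_n$ be the part of $P_n$ that is not retained, and set
$$
\xi_n=\sum_l\frac{N_l}{n|R_l|}1_{R_l},\qquad\rho_1=\sum_ls_l1_{R_l},\qquad\rho_2=p-\rho_1.
$$
Then $\mathbb E\|\xi_n-\rho_1\|_2^2=O(1/n)$ and $\int\rho_2\le C\varepsilon$. Lemma 4 gives a plan from $P$ to $\xi_n+\nu_n$ of expected quadratic cost at most $C\varepsilon r_n+o(r_n)$.

Glue it to the optimal plans on the tiles, leaving $\nu_n$ in place. We obtain a law of triples $(x,x',z)$ with marginals $P$, $\xi_n+\nu_n$ and $P_n$. We have
$$
D(x,z)=D(x',z)+D(x,x')+(T(x')-T(z))\cdot(x-x'),
$$
and $2D(x',z)\le(1+C\varepsilon)B_l[x'-z]$ for $x',z\in R_l$. Optimality of $S_n$, (17) and Cauchy–Schwarz give
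$$
\limsup_nr_n^{-1}\,\mathbb E\int2D(x,S_n(x))\,p\le J(A)+C\sqrt\varepsilon.
$$
Finally, $2D(x,S_n(x))=A[V_n]+O(|V_n|^3)$. Lemma 5 and $\varepsilon\to0$ prove the first bound in (16).

*Lower bound.* Take tiles for $B$, fix $R=R_l$, and let $s=\sup_Rp$. For small $\varepsilon$ we have $s|R|<1$. We complete the sample in $R$ to a uniform one as follows. Keep every $Z_i\in R$. With probability $(s|R|-P(R))/(1-P(R))$, independently replace each $Z_i\notin R$ by a new point with density proportional to $s-p$ on $R$, and otherwise discard it. The resulting measure $\mu_n$, with atoms of mass $1/n$, is distributed as in (17).

Choose a smooth $\chi$ with compact support in $R$, $0\le\chi\le1$ and $\int_R(1-\chi)\le\varepsilon|R|$. Put $\nu_n=\mu_n-\chi P_n$. This measure has the form required in Lemma 4, with mean $\rho_2=s-\chi p$ on $R$, and $\int_R\rho_2\le C\varepsilon|R|$.

The map $S_n$ pushes the density $\xi_n=(\chi\circ S_n)p$ to $\chi P_n$. By Lemma 5, $\xi_n$ is supported in $R$ except on an event of exponentially small probability. On that event, redefine $\xi_n$ to be constant on $R$ with the same mass. This affects all expectations below by $o(r_n)$.

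By Lemma 5, $\mathbb E\|\xi_n-\chi p\|_2^2=O(r_n)$. Moreover, $\chi\circ S_n-\chi=\nabla\chi\cdot V_n+O(|V_n|^2)$, so the same lemma gives
$$
\mathbb E\Big(\int_R\varphi\,(\xi_n-\chi p)\Big)^2=o(r_n)
$$
for bounded $\varphi$, and then for all $\varphi\in L^2(R)$ by density. Thus any fixed number of eigenmodes contribute $o(r_n)$ to $\mathbb E\|\xi_n-\chi p\|_*^2$. The modes beyond the $j$th contribute $O(r_n/\lambda_j)$. Since $\lambda_j\to\infty$, we obtain $\mathbb E\|\xi_n-\chi p\|_*^2=o(r_n)$.

Lemma 4 now applies with $\rho_1=\chi p$ and $\rho=s$. Transport the uniform measure on $R$ first to $\xi_n+\nu_n$, and then to $\mu_n$ by applying $S_n$ to $\xi_n$. The triangle inequality and (17) give
$$
\left(\gamma_d(\det B_l)^{1/d}s^{1-2/d}|R|\right)^{1/2}\le\liminf_n\left(r_n^{-1}\mathbb E\int_RB_l[V_n]p\right)^{1/2}+C(\varepsilon|R|)^{1/2}.
$$
Rearranging, squaring and summing over the tiles yields $\liminf_nr_n^{-1}\mathbb E\int B[V_n]p\ge J(B)-C\sqrt\varepsilon$. Letting $\varepsilon\to0$ completes the proof of (16). ∎

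**Proof of Proposition 4.** We have $\sup_\theta|W_2(P_\theta,Q_n)-W_2(P_\theta,Q)|\le W_2(Q_n,Q)$. The right side is bounded and tends to zero almost surely. By (A1), both $\hat\theta_n$ and $\theta_n$ converge to $\theta_*$. Eventually they are interior, and then
$$
\Gamma(\hat\theta_n,Q_n)=0,\qquad\mathbb E\,\Gamma(\theta_n,Q_n)=0.
$$

*Fluctuations.* Let $\vartheta_n\to\theta_*$ be deterministic, and let $Q_n'$ be obtained from $Q_n$ by resampling $X_1$. By (4), this changes $\Gamma(\vartheta_n,Q_n)+Q_nw$ by at most $2\omega(\delta_n)/n$, where
$$
\delta_n=\max\{|\vartheta_n-\theta_*|,\ W_2(Q_n,Q),\ W_2(Q_n',Q)\}.
$$
By the Efron–Stein inequality, the variance of each coordinate is at most $2\mathbb E\omega(\delta_n)^2/n$. This is $o(1/n)$ by bounded convergence. Therefore
$$
\Gamma(\vartheta_n,Q_n)-\mathbb E\,\Gamma(\vartheta_n,Q_n)=-(Q_n-Q)w+o_{\mathbb P}(n^{-1/2}). \tag{18}
$$
Applying (4) with $\mu=\nu=Q_n$ gives
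$$
H(\hat\theta_n-\theta_n)=-\Gamma(\theta_n,Q_n)+o_{\mathbb P}(|\hat\theta_n-\theta_n|).
$$
Together with (18) for $\vartheta_n=\theta_n$ and (A3), this proves (6).

*Center.* Taking expectations in (4) gives
$$
H(\theta_n-\theta_*)=-\mathbb E\,\Gamma(\theta_*,Q_n)+o(|\theta_n-\theta_*|). \tag{19}
$$
Since $\Gamma(\theta_*,Q)=0$, equation (1) and equation (2) with $\varphi=\psi_n-\psi$ yield
$$
\Gamma(\theta_*,Q_n)=-\int(\nabla w\circ T)\cdot(T_n-T)\,p.
$$
Expand $(Q_n-Q)w=\int(w\circ T_n-w\circ T)p$ to second order, and use $T_n-T=AV_n+O(|V_n|^2)$. We obtain
$$
\Gamma(\theta_*,Q_n)=-(Q_n-Q)w+\frac12\int\big(A(\nabla^2w\circ T)A\big)[V_n]\,p+O(\|V_n\|_3^3).
$$
The first term has mean zero. For $d=2$, the claim follows from Lemma 5 and (19). For $d\ge3$, Lemma 5, Proposition 3 and (19) give (7).

In a well-specified model, $A=I$, $w=u$, and $\nabla u$ is tangent to $\partial\Omega$. Integration by parts and (2) give
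$$
\int p^{1-2/d}\Delta u=\frac{d-2}{2}\int\big(\nabla u\cdot\nabla p^{-2/d}\big)p=\frac{d-2}2\int p^{-2/d}\dot p=\frac d2\,\nabla_\theta\!\int p_\theta^{1-2/d}\,\Big|_{\theta=\theta_*}.
$$
This proves (8). ∎

**Proof of Proposition 5.** All estimates are uniform over $|\theta-\theta_*|\le2/\log n$. Couple samples from $P$ and $P_\theta$ by independent maximal couplings, so that each pair differs with probability at most $C|\theta-\theta_*|$. Let $\mu,\nu$ be their empirical measures, and let $\delta$ be the largest of $|\theta-\theta_*|$, $W_2(\mu,P)$ and $W_2(\nu,P)$. Let $E$ be the event that the first pair differs. By symmetry,
$$
\mathbb E\big[\omega(\delta)\|\nu-\mu\|_{TV}\big]\le2\,\mathbb E\big[1_E\,\omega(\delta)\big]=o(|\theta-\theta_*|).
$$
The last step holds because $\delta\to0$ in probability conditionally on the first pair, uniformly in its value.

Taking expectations in (4) and using $H=\int u\dot p^\top$, we obtain
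$$
\Gamma_n^\circ(\theta)-\Gamma_n^\circ(\theta_*)=H(\theta-\theta_*)-(P_\theta-P)u+o(|\theta-\theta_*|)=o(|\theta-\theta_*|).
$$
Since $\Gamma_n^\circ(\theta_*)=\mathbb E\,\Gamma(\theta_*,Q_n)$, combining this with (4) and (18) gives
$$
\Gamma(\theta,Q_n)-\Gamma_n^\circ(\theta)=H(\theta-\theta_*)-(Q_n-Q)u+o_{\mathbb P}\big(n^{-1/2}+|\theta-\theta_*|\big).
$$
At $\theta=\theta_*+H^{-1}(Q_n-Q)u$, the right side is $o_{\mathbb P}(n^{-1/2})$. By Proposition 4, with probability tending to one this point is feasible in the definition of $\tilde\theta_n$, and every feasible point is within $2/\log n$ of $\theta_*$. The expression is therefore also $o_{\mathbb P}(n^{-1/2})$ at $\tilde\theta_n$. By (A3),
$$
\tilde\theta_n=\theta_*+H^{-1}(Q_n-Q)u+o_{\mathbb P}(n^{-1/2}),
$$
and the central limit theorem gives the claim. ∎
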